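# Hyperbolic cubics, their dual cones and semi-definite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some hyperbolicity cones have no semi-definite representation. Whether this can happen in degree three is unknown, and the dual cone of a general hyperbolic cubic has had no tractable description.

We show that the Hessian of the ratio functional $p/p'$ supplies such a description. For every hyperbolic cubic $p$ in $n$ variables we characterize $K_p^*$ by one polynomial identity of degree three. We deduce that any system made of one constraint $x\in K_p$ and linear matrix inequalities is feasible exactly when an explicit semi-definite program of polynomial size is feasible. Neither smoothness nor a constraint qualification is needed. If the boundary of $K_p$ is smooth with margin $\delta>0$, we also obtain exact semi-definite representations of $K_p$ and $K_p^*$ of size $n^{O(\delta^{-1}\log(2/\delta))}$.

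## 1 Introduction

We work in $\mathbb R^n$ and identify symmetric matrices with bilinear forms, writing $C[h,h']=h^TCh'$ and $C[h]=C[h,h]$. "SOS" stands for a sum of squares of polynomials.

**Definition 1.1.** The *dual* $K^*$ of a cone $K\subseteq\mathbb R^n$ is the set of linear forms $s$ with $s\ge0$ on $K$.

Zinchenko [20] sought a usable algebraic description of the dual of a hyperbolicity cone $K_p$, and raised the related question of whether hyperbolic programming is more general than semi-definite programming (SDP). He described the dual cone for the elementary symmetric polynomial $E_{n-1}$ by means of a semi-definite representation. Separately, he proved that $p/p'$ is concave on $K_{p'}$ for the elementary symmetric polynomials.

Semi-definite representations are now known not to exist in general [14]. They exist trivially in degree two, and degree three is open. We show that concavity of the ratio answers both questions for cubics, without requiring a representation. For a hyperbolic cubic $p$ in any number of variables we prove the following.

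- A linear form lies in $K_p^*$ if and only if its product with some nonzero positive semi-definite quadratic form has a certificate of nonnegativity of a fixed shape (Theorem 6.1).
- Exact feasibility of one constraint $x\in K_p$, together with arbitrary linear matrix inequalities (LMIs), reduces in polynomial time to SDP feasibility (Theorem 6.3).
- If $p$ has margin $\delta>0$ (Definition 3.1), then $K_p$ and $K_p^*$ have exact semi-definite representations whose size is polynomial in $n$ for fixed $\delta$ (Theorem 6.5).

The first two results apply, in particular, to the cubic derivative relaxation of every hyperbolic polynomial of degree at least three.

## 2 Hyperbolic programming

**Definition 2.1.** A form $p$ with $p(d)>0$ is *hyperbolic* in direction $d$ if $t\mapsto p(x+td)$ has only real roots for every $x$. Its closed *hyperbolicity cone* $K_p$ consists of the $x$ for which no root is positive. Its derivative polynomial is $p'(x)=\frac{d}{dt}p(x+td)|_{t=0}$.

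**Fact 2.2** ([6], [15]). $K_p$ is a closed convex cone with $d$ in its interior. If $p$ has degree $m$, then
$$K_p=\{x: p(x)\ge0,\ p'(x)\ge0,\ \dots,\ p^{(m-1)}(x)\ge0\}.$$

We study the problem
$$\text{find }(x,u)\in\mathbb R^n\times\mathbb R^l\quad\text{with}\quad x\in K_p,\quad B(x,u)\succeq0, \tag{HP}$$
where $B$ is an affine map into the symmetric $k\times k$ matrices. Linear equations and a bound on a linear objective can be included in $B$.

## 3 Derivative polynomials and the primal cone

### 3.1 Normal form

From now on $p$ is a hyperbolic cubic with $p(d)=1$. Let $T$ be the symmetric trilinear form with $T(x,x,x)=p(x)$, and put
$$\tau(x)=T(d,d,x),\qquad Q(x,y)=T(d,x,y),\qquad Q(x)=Q(x,x).$$
Then $p(x+td)=p(x)+3tQ(x)+3t^2\tau(x)+t^3$.

Write $x=\tau d+v$ with $\tau(v)=0$. The polynomial $t^3+3Q(v)t+p(v)$ has only real roots exactly when $Q(v)\le0$ and $|p(v)|\le2(-Q(v))^{3/2}$. Setting $|v|^2=-Q(v)$ and $c(v)=p(v)/2$, we get
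$$p(x)=\tau^3-3\tau|v|^2+2c(v),\qquad Q(x)=\tau^2-|v|^2,\qquad |c(v)|\le|v|^3. \tag{1}$$
Conversely, every cubic of this form is hyperbolic.

If $|v_0|=0$, then $c(v+tv_0)$ is a bounded polynomial in $t$, so $p$ is constant in the direction $v_0$. Gaussian elimination finds all such directions, and in (HP) we move them into $u$. We therefore assume that $|\cdot|$ is a Euclidean norm. We also assume $n\ge2$, since otherwise $K_p$ is a half-line.

**Definition 3.1.** The cubic $p$ has *margin* $\delta\in[0,1]$ if $|c(v)|\le(1-\delta^2)|v|^3$ for all $v$.

Every hyperbolic cubic has margin $0$.

### 3.2 Cone characterization

By Fact 2.2, $K_{p'}=\{|v|\le\tau\}$ and $K_p=\{x\in K_{p'}:p(x)\ge0\}$.

**Proposition 3.2.** Let $p$ have margin $\delta$.

(i) On $\partial K_{p'}$ we have $p\le-2\delta^2\tau^3$. Hence $x\in K_{p'}$ and $p(x)>0$ imply $x\in\operatorname{int}K_p$.

(ii) $K_p$ contains $\{2|v|\le\tau\}$, and $Q\ge\delta\tau^2/4$ on $K_p$.

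(iii) If $z\in K_p$ and $Q(z)=0$, then $T(z,z,\cdot)=0$.

*Proof.* (i) Put $|v|=\tau$ in (1).

(ii) The inclusion follows from $p\ge(\tau+|v|)^2(\tau-2|v|)$. For $x\in K_p$ with $\tau=1$ and $|v|=\rho$ we have
$$0\le p(x)\le(1-\rho)^2(1+2\rho)-2\delta^2\rho^3 .$$
Thus either $\rho<1/2$ or $3(1-\rho)^2\ge\delta^2/4$. In both cases $Q(x)\ge1-\rho\ge\delta/4$.

(iii) At $z$ we have $|v|=\tau$ and $c(v)=|v|^3$. The nonnegative function $|v|^3-c(v)$ is minimal there, so $\nabla c(v)=3|v|v$. Differentiating (1) gives $\nabla p(z)=0$. □

It follows that $p$ has a positive margin exactly when $\nabla p\ne0$ on $K_p\setminus\{0\}$.

The cone $K_{p'}$ is given by $W(x)\succeq0$, where
$$W(x)[h,h']=Q(x,h)\tau(h')+Q(x,h')\tau(h)-\tau(x)Q(h,h').$$
Indeed, in coordinates $(\tau,v)$ this is the arrow matrix $\left[\begin{smallmatrix}\tau&-v^T\\-v&\tau I\end{smallmatrix}\right]$. Note that
$$W(x)[d,h]=Q(x,h),\qquad W(x)[z]=2\tau(z)Q(z,x)\quad\text{if }Q(z)=0. \tag{2}$$
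The dual cone $K_{p'}^*$ consists of the forms $Q(y,\cdot)$ with $y\in K_{p'}$. Each such $y$ is a nonnegative multiple of $d$ plus a point of $\partial K_{p'}$. So, by (2),
$$\text{every }\gamma\in K_{p'}^*\text{ is a sum of forms }x\mapsto W(x)[h]. \tag{3}$$

## 4 Semi-definite representability

**Definition 4.1.** A set is *semi-definite representable* (SDR) *of size $N$* if it is a linear image of the solution set of linear equations and LMIs of total order $N$.

Hyperbolicity cones in three variables are given by LMIs [8]. So are those of the elementary symmetric polynomials [5], and these are SDR of polynomial size [17]. In general a hyperbolicity cone need not be given by an LMI [13] and need not be SDR [14].

Hyperbolicity cones with smooth boundary are SDR [12], even with $2\times2$ blocks [18]. Those of strictly hyperbolic polynomials are given by LMIs [10]. These results come with no polynomial bound on the size.

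For cubics, LMI descriptions are known in the symmetric case [4] and in at most five variables [11]. Deciding whether a cubic is hyperbolic is co-NP-hard [16]. One therefore cannot expect the inequality $|c(v)|\le|v|^3$ to have a short SOS proof, and our constructions never ask for one.

We use moment relaxations with matrix constraints [9], and we reweight moment functionals by SOS polynomials as in [2]. Helton and Nie [7] derived representations from SOS certificates for a Hessian. Here the Hessian inequality is instead imposed as a constraint. The closest precedent for this is the work of Ahmadi and Zhang [1], who use SDP to minimize a cubic polynomial over the region where it is convex. Our concave function is rational, and its denominator leads to the multiplier $\pi_y$ below.

## 5 Cubic polynomials and the ratio functional

Define a symmetric matrix $H(x)$, whose entries are cubic forms in $x$, by
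$$H(x)[h]=2Q(x,h)\,T(x,x,h)-Q(x)\,T(x,h,h).$$
For $y\in K_{p'}$ put
$$r_y(x)=Q(y,x)^2-Q(y)Q(x),\qquad \pi_y(x)=3Q(y,x)^2+r_y(x).$$
The form $Q$ has exactly one positive eigenvalue. By the reverse Cauchy–Schwarz inequality, $r_y$ and $\pi_y$ are positive semi-definite quadratic forms in $x$.

Differentiating $q=p/Q=3p/p'$ twice gives, for $Q(y)>0$,
$$Q(y)H(y)=-\tfrac16Q(y)^3\,\nabla^2q(y)+\tfrac13p(y)\,\pi_y .$$
So concavity of the ratio functional ([3], [20]) implies $H\succeq0$ on $K_p$. We need a quantitative version, and prove it directly.

**Proposition 5.1.** Let $p$ have margin $\delta$. If $y\in K_p$ and $Q(y)=1$, then for all $x\in\mathbb R^n$
$$H(y)[x]\ \ge\ \tfrac13p(y)\,\pi_y(x)+\tfrac23\delta^2\,r_y(x).$$
In particular $H(y)\succeq0$ for $y\in K_p$, and $H(y)\succ0$ if moreover $p(y)>0$.

*Proof.* Write $x=ay+b\eta$ with $Q(y,\eta)=0$ and $Q(\eta)=-1$. Then $r_y(x)=b^2$ and $\pi_y(x)=3a^2+b^2$. Expanding,
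$$H(y)[x]=a^2p(y)-b^2\,T(y,\eta,\eta)=\tfrac13p(y)\pi_y(x)-\tfrac16b^2\big(p(y+\eta)+p(y-\eta)\big).$$
The points $y\pm\eta$ satisfy $Q(y\pm\eta)=0$ and $Q(y,y\pm\eta)=1$, so they lie on $\partial K_{p'}$. Their $\tau$-values average to $\tau(y)\ge1$. Proposition 3.2(i) now gives $p(y+\eta)+p(y-\eta)\le-4\delta^2$. The last assertions follow by scaling and continuity. □

The key observation is that a tangent form can be recovered from the matrices $H$ at two points:
$$\pi_y(x)\,T(y,y,x)=2Q(y,x)\,H(y)[x]+Q(y)\,H(x)[y].$$
For fixed $y\in K_p$, the polynomial $H(y)[x]$ is SOS in $x$. The polynomial $H(x)[y]$ is nonnegative on $K_p$ by a matrix inequality that does not depend on $y$. The next theorem extends this identity to all of $K_p^*$, including the forms that support $K_p$ at singular points.

**Theorem 5.2.** Let $s\in K_p^*$, $s\ne0$. There is a nonzero $y\in K_p$ such that, with $\gamma=Q(y,\cdot)$ and
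$$N(x)=2\gamma(x)s(x)-s(d)\,T(y,x,x),$$
the following hold.

(i) $s(d)\,T(y,y,\cdot)=Q(y)\,s$.

(ii) The quadratic form $N$ is positive semi-definite.

(iii) Either $y\in\operatorname{int}K_p$ and $N$ is positive definite, or $s(y)=p(y)=0$.

(iv) For all $x$,
$$\pi_y(x)\,s(x)=2\gamma(x)N(x)+s(d)\,H(x)[y]. \tag{4}$$

*Proof.* Note that $s(d)>0$. The right side of (4) equals $4\gamma^2s-s(d)Q(x)T(y,y,x)$, so (iv) follows from (i). If $s=T(y,y,\cdot)$ with $y\in K_p$, then $s(d)=Q(y)$ and $N=H(y)$, so (i) and (ii) hold. We distinguish three cases.

*Case 1.* Suppose $s>0$ on $K_p\setminus\{0\}$. Maximize $p$ on the compact set $\{x\in K_p:s(x)=1\}$. The maximizer $y$ has $p(y)>0$, so it is interior and $T(y,y,\cdot)=p(y)s$. After rescaling $y$ we have $s=T(y,y,\cdot)$. Proposition 5.1 gives (iii).

In the remaining cases $s(y)=0$ for some nonzero $y\in K_p$. This point is not interior, so $p(y)=0$ and (iii) holds.

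*Case 2.* Suppose $Q(y)>0$. Then $T(y,y,\cdot)\ne0$. If $T(y,y,x)>0$, then $y+\epsilon x\in K_p$ for small $\epsilon>0$, and so $s(x)\ge0$. Thus $s$ is a positive multiple of $T(y,y,\cdot)$, and we rescale $y$ again.

*Case 3.* Suppose $Q(y)=0$, and scale so that $\tau(y)=1$. Both sides of (i) vanish by Proposition 3.2(iii). Let $G(x)=T(y,x,x)$. The polynomial
$$t\mapsto\epsilon^{-2}p\big(y+\epsilon(x+td)\big)=3G(x+td)+\epsilon\,p(x+td)$$
has only real roots. Letting $\epsilon\to0$, so does $G(x+td)=t^2+2t\gamma(x)+G(x)$. Hence $\gamma^2-G$ is positive semi-definite, and it vanishes at $d$.

We may therefore write $G=\gamma^2-\sum_i\xi_i^2$, where the linear forms $\xi_i$ are independent and vanish at $d$. Since $\gamma(d)=1$, they are independent of $\gamma$ as well.

If $\gamma(x)>\|\xi(x)\|$, then $p(y+\epsilon x)=3\epsilon^2G(x)+O(\epsilon^3)$ and $Q(y+\epsilon x)=2\epsilon\gamma(x)+O(\epsilon^2)$ are positive for small $\epsilon>0$. So $y+\epsilon x\in K_p$ and $s(x)\ge0$. Consequently $s=s(d)(\gamma+a^T\xi)$ with $\|a\|\le1$, and
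$$N=s(d)\big(\gamma^2+2\gamma\,a^T\xi+\|\xi\|^2\big)\ge0. \qquad\square$$

## 6 The structure of cubic hyperbolicity cones and their duals

We use identity (4) in three ways. Read directly, it describes $K_p^*$. Applied to a moment functional, it produces a feasible point of (HP). Finally, a positive margin allows us to remove the multiplier $\pi_y$.

### 6.1 The dual cone

**Theorem 6.1.** Let $p$ be any hyperbolic cubic. A linear form $s$ belongs to $K_p^*$ if and only if there are positive semi-definite matrices $\Pi$, $Y$, $Z$, of orders $n$, $n$, $n^2$, with $\operatorname{tr}\Pi=1$ and
$$(x^T\Pi x)\,s(x)=\langle Z,\ xx^T\otimes W(x)\rangle+\langle Y,H(x)\rangle\qquad\text{for all }x .$$

*Proof.* The right side is nonnegative on $K_p$, and $x^T\Pi x>0$ on a dense subset of $K_p$. So the identity implies $s\in K_p^*$.

Conversely, the case $s=0$ is trivial. For $s\ne0$ use (4). The form $N$ is SOS, and $\gamma$ is as in (3), so $2\gamma N=\langle Z,xx^T\otimes W(x)\rangle$ for some $Z\succeq0$. Also $\pi_y\ge3\gamma^2$ is nonzero, so we can divide by its trace. □

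For a given $s$ this is a semi-definite feasibility problem of order $n^2+2n$, with coefficients affine in $s$. No closure has to be taken.

### 6.2 Reduction to semi-definite programming

Let $\mathbf m_j$ be the vector of monomials in $x$ of degree at most $j$. To (HP) we associate the problem (SDP) of finding a linear functional $\Lambda$, on the polynomials in $(x,u)$ of degree at most four, such that
$$\Lambda(1)=1,\qquad \Lambda(\mathbf m_2\mathbf m_2^T)\succeq0, \tag{5}$$
$$\Lambda\big(\mathbf m_1\mathbf m_1^T\otimes W(x)\big)\succeq0,\qquad \Lambda\big(\mathbf m_1\mathbf m_1^T\otimes B(x,u)\big)\succeq0, \tag{6}$$
$$\Lambda(H(x))\succeq0,\qquad \Lambda(p)\ge0 . \tag{7}$$
Here $\Lambda$ acts entrywise. There are $O((n+l)^4)$ unknowns, and the LMIs have total order $O(n^2+nk)$. The data are obtained from $p$, $d$ and $B$ by polynomially many arithmetic operations.

Let $\Lambda$ solve (SDP). Call a linear form $w(x)$ *null* if $\Lambda(w^2)=0$. By (5) the null forms make up a subspace. Let $L\subseteq\mathbb R^n$ be their common zero set.

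A polynomial $f(x)$ of degree at most three that vanishes on $L$ can be written as $\sum w_ig_i$, with $w_i$ null and $\deg g_i\le2$. By (5) and the Cauchy–Schwarz inequality,
$$\Lambda(f)=0\quad\text{whenever }\deg f\le3\text{ and }f|_L=0. \tag{8}$$

**Lemma 6.2.** Let $y\in K_{p'}$ be nonzero, let $\gamma=Q(y,\cdot)$, and let $w$ be a linear form. Then $\Lambda(\gamma w^2)\ge0$. If equality holds, and either $Q(y)>0$ or $w(y)=0$, then $w$ is null.

*Proof.* The inequality follows from (3) and (6).

Suppose $\Lambda(w^2W(x)[h])=0$ for some $h$. Then $w\otimes h$ lies in the kernel of the first matrix in (6). Pairing it with $1\otimes h'$ gives
$$\Lambda\big(w\,W(x)[h,h']\big)=0\quad\text{for all }h'. \tag{9}$$

Now assume $\Lambda(\gamma w^2)=0$. If $Q(y)>0$, then $\gamma-\epsilon\tau\in K_{p'}^*$ for some $\epsilon>0$, so $\Lambda(\tau w^2)=0$. Thus (9) holds with $h=d$. By (2), $w$ is one of the forms $W(x)[d,h']$, so $\Lambda(w^2)=0$.

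If $Q(y)=0$, then (9) holds with $h=y$, by (2). For $Q(y,h')=0$ we have
$$W(x)[y,h']=\tau(h')\gamma(x)+\tau(y)Q(x,h').$$
The span of these forms contains $\gamma$ (take $h'=y$). It therefore contains all $Q(\cdot,h')$ with $Q(y,h')=0$, which are exactly the linear forms vanishing at $y$. In particular it contains $w$, and again $\Lambda(w^2)=0$. □

**Theorem 6.3.** For every hyperbolic cubic $p$ and every affine pencil $B$, the problem (HP) is feasible if and only if (SDP) is feasible. Moreover, if $\Lambda$ solves (SDP), there is $g=\mathbf m_1^TG\,\mathbf m_1$ with $G\succ0$ such that
$$\big(\Lambda(gx),\ \Lambda(gu)\big)\big/\Lambda(g)$$
solves (HP).

*Proof.* Evaluation at a solution of (HP) solves (SDP), by Proposition 5.1.

Conversely, let $\Lambda$ solve (SDP). For every $g$ as in the statement, $\Lambda(g)>0$ by (5), and the displayed point satisfies $B\succeq0$ by (6). Let $M$ be the set of all the vectors $\Lambda(gx)$. It is convex and closed under positive scaling. By (6) and (8),
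$$M\subseteq L\cap K_{p'}.$$
It remains to prove that $M$ meets $K_p$. We assume that $M$ misses $\operatorname{int}K_p$ and show that then $M\subseteq K_p$.

By separation there is a nonzero $s\in K_p^*$ with $s\le0$ on $M$. This means that
$$-\Lambda\big(s\,\mathbf m_1\mathbf m_1^T\big)\succeq0. \tag{10}$$
Take $y$, $\gamma$ and $N$ from Theorem 5.2.

*Step 1: $s$ vanishes on $L$.* By (4), (7) and Lemma 6.2,
$$3\Lambda(\gamma^2s)+\Lambda(r_ys)=2\Lambda(\gamma N)+s(d)\,\Lambda(H(x)[y]),$$
and both terms on the right are nonnegative. Both terms on the left are nonpositive by (10). So all four vanish.

In particular $\gamma$ lies in the kernel of the matrix (10). Pairing it with $s$ gives $\Lambda(\gamma s^2)=0$. By Theorem 5.2(iii), either $Q(y)>0$ or $s(y)=0$. Lemma 6.2 shows that $s$ is null.

*Step 2: $T(y,x,x)$ and $T(y,y,x)$ vanish for $x\in L$.* Write $N=\sum w_i^2$. Since $\Lambda(\gamma N)=0$, each $\Lambda(\gamma w_i^2)$ is zero. If $Q(y)=0$, then $N(y)=0$ by Theorem 5.2(iii), so each $w_i(y)=0$. By Lemma 6.2 all the $w_i$ are null, and $N$ vanishes on $L$.

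Step 1 and the definition of $N$ now give $T(y,x,x)=0$ on $L$. Step 1 and Theorem 5.2(i) give $T(y,y,x)=0$ on $L$.

*Step 3: conclusion.* If $\gamma$ vanishes on $L$, then
$$M\subseteq K_{p'}\cap\ker\gamma\subseteq\mathbb R_+y\subseteq K_p .$$
So assume it does not. Then $L\ne\{0\}$, so $N$ is not definite, and $s(y)=p(y)=0$. The conclusions of Steps 1 and 2 therefore extend to $L'=L+\mathbb Ry$. For $x\in L'$ and all $t$,
$$p(x+ty)=p(x),\qquad s(x+ty)=0. \tag{11}$$

Let $x\in L'$ with $\gamma(x)>0$. For large $t$, both $\tau(x+ty)$ and $Q(x+ty)=Q(x)+2t\gamma(x)+t^2Q(y)$ are positive. The point $x+ty$ is not interior to $K_p$, because $s$ vanishes there. Proposition 3.2(i) and (11) give $p(x)\le0$.

Since $p$ is odd, $p\ge0$ on the part of $L'$ where $\gamma<0$. Hence $p=-\gamma N'$ on $L'$, for a positive semi-definite quadratic form $N'$ on $L'$. If $Q(y)=0$, then $\gamma(y)=0$. In that case (11) shows that $N'$ is invariant under translation by $y$, so $N'(y)=0$.

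Write $N'=\sum\tilde w_i^2$ and extend the linear forms $\tilde w_i$ to $\mathbb R^n$. By (7) and (8),
$$0\le\Lambda(p)=-\sum_i\Lambda(\gamma\tilde w_i^2).$$
By Lemma 6.2 every $\tilde w_i$ is null. Thus $p=0$ on $L$, and $M\subseteq L\cap K_{p'}\subseteq K_p$. □

**Corollary 6.4.** Exact feasibility of (HP), for a cubic $p$ promised to be hyperbolic in a given direction, is polynomial-time many-one equivalent to SDP feasibility. This holds for rational data in the bit model and for real data in the unit-cost model.

*Proof.* Theorem 6.3 gives one reduction. For the other, take $B$ independent of $x$. □

### 6.3 Exact representations for a positive margin

Let $p$ have margin $\delta>0$. Put
$$R=2/\sqrt\delta,\qquad j=\big\lceil14\,\delta^{-1}\ln(9/\delta)\big\rceil,\qquad D=2j+1,$$
and
$$C_1(x)=W(x),\qquad C_2(x)=\big(R^2-\tau(x)^2\big)W(x),\qquad C_3(x)=H(x).$$
By Proposition 3.2(ii), the set $\Sigma=\{x\in K_p:Q(x)=1\}$ generates $K_p$, and $\tau\le R$ on $\Sigma$. So each $C_i$ is positive semi-definite on $\Sigma$. Below, $\equiv$ denotes congruence modulo $Q(x)-1$.

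**Theorem 6.5.** Let $p$ be a hyperbolic cubic with margin $\delta>0$.

(a) A linear form $s$ lies in $K_p^*$ if and only if
$$s\equiv\sum_{i=1}^3\big\langle Z_i,\ \mathbf m_D\mathbf m_D^T\otimes C_i(x)\big\rangle\quad\text{for some }Z_i\succeq0. \tag{12}$$

(b) $K_p$ is the set of vectors $\Lambda(x)$, where $\Lambda$ runs over the linear functionals on polynomials of degree at most $2D+3$ that vanish on multiples of $Q-1$ and satisfy $\Lambda(\mathbf m_D\mathbf m_D^T\otimes C_i)\succeq0$ for $i=1,2,3$.

Thus both cones are SDR of size $3n\binom{n+D}{D}=n^{O(\delta^{-1}\log(2/\delta))}$.

*Proof.* A form satisfying (12) is nonnegative on $\Sigma$, hence on $K_p$.

Conversely, let $s\in K_p^*$ be nonzero. Since $Q>0$ on $K_p\setminus\{0\}$, Theorem 5.2(i) lets us scale $s$ so that $s=T(y,y,\cdot)$ with $y\in\Sigma$. Write $\gamma=Q(y,\cdot)$ and $r=r_y$. Then $r$ is SOS, $r\equiv\gamma^2-1$, and $\pi_y\equiv3+4r$.

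By Proposition 5.1, $H(y)[x]=\frac23\delta^2r+\sigma$ with $\sigma$ an SOS quadratic form. So (4) becomes
$$(3+4r)\,s\equiv H(x)[y]+2\gamma\sigma+\tfrac43\delta^2\gamma r. \tag{13}$$
We will invert $3+4r$ approximately and let the last term absorb the error.

*Two bounds.* First, $s(d)=1$, and $s\ge0$ on $\{2|v|\le\tau\}$. Hence $s\le\tau+2|v|\le3\tau$ on $K_{p'}$. On the other hand, writing $y=\tau(y)d+v_y$, we have on $K_{p'}$
$$\gamma\ge(\tau(y)-|v_y|)\,\tau=\frac{\tau}{\tau(y)+|v_y|}\ge\frac{\tau}{2R}.$$
Therefore
$$6R\gamma-s\in K_{p'}^*. \tag{14}$$

Second, put $\|x\|^2=\tau^2+|v|^2\equiv2\tau^2-1$ and $\Gamma=4R^4=64/\delta^2$. Since $\|y\|^2\le2R^2$, the polynomial $\sigma'=2R^2\|x\|^2-\gamma^2+2R^2+1$ is SOS by the Cauchy–Schwarz inequality. Expanding gives
$$\Gamma-r\equiv\sigma'+4R^2(R^2-\tau^2). \tag{15}$$

*The approximate inverse.* Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$, and set
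$$\varphi(t)=\frac{\mathsf T_j(1-2t/\Gamma)}{\mathsf T_j\big(1+3/(2\Gamma)\big)},\qquad P(t)=\frac{1+\frac43t\,\varphi(t)^2}{3+4t}.$$
As $\varphi(-3/4)=1$, the function $P$ is a polynomial of degree $2j$. It is positive on $[0,\infty)$. On $[0,\Gamma]$ it satisfies $P\ge1/(3+4\Gamma)\ge\delta^2/259$.

From $\mathsf T_j(1+t)\ge\frac12(1+\sqrt{2t})^j$ and $\ln(1+\delta/5)\ge\delta/6$ we get, on $[0,\Gamma]$,
$$\varphi^2\le4(1+\delta/5)^{-2j}\le4(\delta/9)^{9/2}.$$
Hence $6R\varphi^2\le48\delta^4/3^9<\delta^4/259$ there. So the polynomial $f=\delta^2P-6R\varphi^2$ is nonnegative on $[0,\Gamma]$.

*The certificate.* Multiply (13) by $P(r)$ and use $P(r)(3+4r)=1+\frac43r\varphi(r)^2$. This gives
$$s\equiv P(r)\,H(x)[y]+2P(r)\,\sigma\,\gamma+\tfrac43\,r\,\varphi(r)^2\,(6R\gamma-s)+\tfrac43\,r\,f(r)\,\gamma. \tag{16}$$
By the Markov–Lukács theorem [19, §1.21],
$$P(t)=\sigma_0(t)+t\,\sigma_1(t),\qquad f(t)=\sigma_2(t)+t(\Gamma-t)\,\sigma_3(t),$$
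where the $\sigma_i$ are SOS and every summand has degree at most $2j$.

Since $r$ is an SOS quadratic form, the polynomials $P(r)$, $P(r)\sigma$ and $r\varphi(r)^2$ are SOS of degree at most $2D$. By (15),
$$rf(r)\equiv\sigma_4+\sigma_5\,(R^2-\tau^2),$$
with $\sigma_4$ and $\sigma_5$ SOS of degree at most $2D$. Finally, by (3) and (14), both $\gamma$ and $6R\gamma-s$ are sums of forms $W(x)[h]$. So (16) has the shape (12), which proves (a).

For (b), nonnegative multiples of evaluations at points of $\Sigma$ yield every point of $K_p$. Conversely, if $\Lambda$ is as in (b), then (12) gives $s(\Lambda(x))=\Lambda(s)\ge0$ for all $s\in K_p^*$. Thus $\Lambda(x)\in K_p^{**}=K_p$. □

**Corollary 6.6.** For every hyperbolic cubic $p$ and every $\epsilon\in(0,1]$ there is a convex cone $K$, SDR of size $n^{O(\epsilon^{-1}\log(2/\epsilon))}$, such that the map $x\mapsto x+\epsilon\tau(x)d$ sends $K_p$ into $K$ and sends $K$ into $K_p$.

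*Proof.* Replace $c$ by $(1-\epsilon^2)c$ in (1). The resulting cubic $\tilde p$ is hyperbolic with margin $\epsilon$, and has the same $\tau$ and $Q$. Take $K=K_{\tilde p}$. On $K_{p'}$ we have $|p-\tilde p|\le2\epsilon^2\tau^3$. The map preserves $K_{p'}$, and there it increases each of $p$ and $\tilde p$ by at least $3\epsilon^2\tau^3$. □

**Remark 6.7** (Concluding comments). We have not proved that every cubic hyperbolicity cone is SDR. The weight $g$ in Theorem 6.3 depends on $\Lambda$, so the feasible point is not obtained by a fixed linear projection. For the same reason that theorem treats only one cubic constraint. Any number of further cubic constraints with a fixed positive margin can be absorbed into $B$ at polynomial cost, by Theorem 6.5. Identity (4) is special to degree three, and we make no claim about higher degrees.

## References

[1] A. A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. *Adv. Math.*, 397, 2022.

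[2] B. Barak, P. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *Proc. 49th STOC*, 2017.

[3] H. Bauschke, O. Güler, A. S. Lewis, and H. S. Sendov. Hyperbolic polynomials and convex analysis. *Canad. J. Math.*, 53:470–488, 2001.

[4] G. Blekherman, J. Lindberg, and K. Shu. Symmetric hyperbolic polynomials. arXiv:2308.09653.

[5] P. Brändén. Hyperbolicity cones of elementary symmetric polynomials are spectrahedral. *Optim. Lett.*, 8, 2014.

[6] L. Gårding. An inequality for hyperbolic polynomials. *J. Math. Mech.*, 8:957–965, 1959.

[7] J. W. Helton and J. Nie. Semidefinite representation of convex sets. *Math. Program.*, 122:21–64, 2010.

[8] J. W. Helton and V. Vinnikov. Linear matrix inequality representation of sets. *Comm. Pure Appl. Math.*, 60:654–674, 2007.

[9] D. Henrion and J.-B. Lasserre. Convergent relaxations of polynomial matrix inequalities and static output feedback. *IEEE Trans. Automat. Control*, 51:192–202, 2006.

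[10] M. Kummer and T. Netzer. The generalized Lax conjecture for strictly hyperbolic polynomials. arXiv:2609.24542.

[11] T. Netzer. Clifford realizations of hyperbolic cubics. arXiv:2609.12957.

[12] T. Netzer and R. Sanyal. Smooth hyperbolicity cones are spectrahedral shadows. *Math. Program.*, 153:213–221, 2015.

[13] OpenAI. A nonspectrahedral hyperbolicity cone. Preprint, github.com/openai/math, 2026.

[14] OpenAI. Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math, 2026.

[15] J. Renegar. Hyperbolic programs, and their derivative relaxations. *Found. Comput. Math.*, 6:59–79, 2006.

[16] J. Saunderson. Certifying polynomial nonnegativity via hyperbolic optimization. *SIAM J. Appl. Algebra Geom.*, 3, 2019.

[17] J. Saunderson and P. A. Parrilo. Polynomial-sized semidefinite representations of derivative relaxations of spectrahedral cones. *Math. Program.*, 153:309–331, 2015.

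[18] C. Scheiderer. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121.

[19] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

[20] Y. Zinchenko. On hyperbolicity cones associated with elementary symmetric polynomials and their dual cones. AdvOL-Report 2005/23, McMaster University, 2005.
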